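# Viscosity approximations with the nearest point projection for weakly inward nonexpansive mappings: a cubic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be any nonempty closed convex set in a reflexive, strictly convex Banach space $E$ whose norm is uniformly Gâteaux differentiable, and let $P$ be the nearest point projection onto $C$. For a weakly inward nonexpansive mapping $T:C\to E$ with a fixed point and a contraction $f:C\to C$, we study the scheme
$$x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)P\big((1-h_n)x_n+h_nTx_n\big).$$
Suppose that $h_n/\lambda_n$ tends to infinity with increments $O(h_n)$. If $h_n^3/\lambda_n$ is eventually small enough, then $\{x_n\}$ converges strongly to the fixed point that solves the viscosity variational inequality. If $\{h_n\}$ is nonincreasing and $h_n^3/\lambda_n$ is eventually large enough, then $\{x_n\}$ can be unbounded in a suitable space of the same class. We also find the sharp bound for the distance from $(1-h)x+hTx$ to $C$. In particular, $d(Tx,C)\le(\ln2)\|x-Tx\|$ in every Banach space.

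## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Banach space $E$. A mapping $T:C\to E$ is *nonexpansive* when it is $1$-Lipschitz, and $F(T)$ stands for its fixed point set. We write $\Sigma_C$ for the set of mappings $f:C\to C$ with a Lipschitz constant $k<1$.

The viscosity method of Moudafi [14] and Xu [17], which extends Halpern's method [10], selects the point $q\in F(T)$ satisfying
$$\langle q-f(q),J(q-p)\rangle\le0,\qquad p\in F(T).\tag{1.1}$$
For weakly inward nonself-mappings, the implicit curve $z_t=tf(z_t)+(1-t)Tz_t$ requires no further assumption on $C$. Its convergence was studied for constant $f$ by Xu and Yin [18] and by Morales and Jung [15], and for $f\in\Sigma_C$ by Jung [11].

An explicit scheme must also keep its iterates in $C$. In Hilbert space the nearest point projection does this. In Banach spaces, Song and Chen [16] and Jung [11] assumed a sunny nonexpansive retraction $Q$ of $E$ onto $C$. Jung proved that, for suitable weights,
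$$x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)QTx_n\tag{1.2}$$
converges to $q$ under the following hypothesis:

**(H)** $E$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable.

Matsushita and Takahashi [13] dispensed with the boundary condition in related results but kept the retraction. Colao and Marino [8] avoided the projection for inward mappings on strictly convex sets in Hilbert space. Outside Hilbert space, the existence of $Q$ is a severe restriction. By a theorem of Bruck [3], it excludes even the unit ball of $L^p[0,1]$ for $1<p<\infty$, $p\ne2$.

Under (H), however, every $C$ has a nearest point projection $P$, although $P$ need not be nonexpansive. This suggests a question: *can $P$ take the place of $Q$ in (1.2), and if not, how much must $T$ be damped before it can?* We therefore consider
$$x_0\in C,\qquad y_n=(1-h_n)x_n+h_nTx_n,\qquad x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)Py_n,\tag{1.3}$$
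where $\lambda_n\in(0,1)$ and $h_n\in(0,1]$.

We first show that, for nonexpansive mappings, weak inwardness improves itself to a sharp second order estimate (Theorem 3.1). Using this estimate directly leads to the condition $h_n^2=o(\lambda_n)$, which is familiar from regularized iterations for Lipschitz pseudocontractions [7]; such two-parameter iterations go back to Bruck [4]. The true threshold turns out to be cubic. Assume that $h_n/\lambda_n\to\infty$ with increments $O(h_n)$.

- If $h_n^3/\lambda_n$ is eventually small enough, then (1.3) converges strongly to $q$, for every space satisfying (H), every $C$, and every weakly inward nonexpansive $T$ with a fixed point (Theorem 3.2).
- If $\{h_n\}$ is nonincreasing and $h_n^3/\lambda_n$ is eventually large enough, then (1.3) is unbounded for some such data (Theorem 3.3).

The second statement covers $h_n\equiv1$, so the literal substitution of $P$ for $Q$ fails. The threshold concerns the class (H) as a whole. An individual space, such as a Hilbert space, may allow larger steps.

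## 2. Preliminaries

We write $d(x,C)$ for the distance from $x$ to $C$ and $J$ for the normalized duality mapping. The norm is uniformly Gâteaux differentiable exactly when $J$ is single valued and norm-to-weak* uniformly continuous on bounded sets. We shall use the standard inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$

A mapping $T:C\to E$ is *weakly inward* if, for each $x\in C$, the point $Tx$ lies in the closure of $I_C(x)=\{x+t(c-x):c\in C,\ t\ge0\}$. Equivalently,
$$\lim_{h\downarrow0}h^{-1}d\big((1-h)x+hTx,C\big)=0,\qquad x\in C.\tag{2.2}$$
The closure of $I_C(x)$ is convex and contains $C$. Hence a convex combination of a weakly inward mapping and a self-mapping of $C$ is weakly inward.

**Lemma 2.1** (Martin [12], Caristi [6]). *A weakly inward contraction from $C$ into $E$ has exactly one fixed point.*

**Lemma 2.2.** *If real numbers satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$, then $\limsup s_n\le\limsup\beta_n$.*

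Indeed, for $\beta>\limsup\beta_n$ we eventually have $(s_{n+1}-\beta)_+\le(1-\alpha_n)(s_n-\beta)_+$.

The next lemma is the usual Banach limit argument, as in [11], with a resolvent in the role of $QT$.

**Lemma 2.3.** *Assume (H). Let $T:C\to E$ be weakly inward and nonexpansive with $F(T)\neq\emptyset$, and let $f\in\Sigma_C$. Then (1.1) has a unique solution $q\in F(T)$. Every bounded sequence $\{x_n\}\subset C$ with $\|x_n-Tx_n\|\to0$ satisfies*
$$\limsup_{n\to\infty}\langle f(q)-q,J(x_n-q)\rangle\le0.\tag{2.3}$$

*Proof.* Lemma 2.1 gives $z_t=tf(z_t)+(1-t)Tz_t$ for $0<t<1$. For $p\in F(T)$, pairing $z_t-p$ with $J(z_t-p)$ yields
$$(1-k)\|z_t-p\|^2\le\langle f(p)-p,J(z_t-p)\rangle.\tag{2.4}$$
Thus $\{z_t\}$ is bounded, and $\|z_t-Tz_t\|\to0$ as $t\to0$. Take $t_j\to0$ and a Banach limit $\mu$. The set $M$ of minimizers of $x\mapsto\mu_j\|z_{t_j}-x\|^2$ on $C$ is nonempty, closed and convex.

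Define $S:C\to C$ by $Sx=\frac12x+\frac12TSx$, using Lemma 2.1. Then $S$ is nonexpansive, $F(S)=F(T)$, and $\|x-Sx\|\le\|x-Tx\|$. It follows that $S(M)\subset M$. The unique point $q\in M$ nearest to a given $p\in F(T)$ is therefore fixed by $S$, and so by $T$. The optimality condition [11, Lemma 2.3] gives $\mu_j\langle x-q,J(z_{t_j}-q)\rangle\le0$ for all $x\in C$. Taking $x=f(q)$ and using (2.4), we find a subsequence of $\{z_{t_j}\}$ converging to $q$.

Since $I-T$ is accretive,
$$t\langle z_t-f(z_t),J(z_t-x_n)\rangle\le\|x_n-Tx_n\|\,\|z_t-x_n\|.$$
Let $n\to\infty$, divide by $t$, and let $z_t\to q$ along the subsequence. The uniform continuity of $J$ gives (2.3). Constant sequences give (1.1). Adding the inequalities for two solutions $q,q'$ gives $(1-k)\|q-q'\|^2\le0$. ∎

The following is a variant of the square root estimate for Krasnoselskii–Mann iterations, due to Baillon and Bruck [1] and Cominetti, Soto and Vaisman [9]. Errors were incorporated by Bravo, Cominetti and Pavez-Signé [2]. We need a version whose error hypothesis concerns only nearby indices, and we prove it directly.

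**Lemma 2.4.** *Let $N\ge1$ and $x_{n+1}=(1-h_n)x_n+h_nw_n$, with $0<h_n\le\frac12$, for $0\le n<N$. Put $t_n=\sum_{j<n}h_j$ and $\tau=t_N$. Suppose that all $x_n,w_n$ with $0\le n\le N$ lie in a ball of radius $R>0$, and that for some $\varepsilon\ge0$,*
$$\|w_n-w_m\|\le\|x_n-x_m\|+\varepsilon\quad\text{whenever }|t_n-t_m|\le\sqrt\tau+1.$$
*Then $\|x_N-w_N\|^2\le32R(\varepsilon+2R/\tau)$.*

*Proof.* Put $\beta=2R/\tau$, $c=2(\varepsilon+\beta)$ and $L=\sqrt{2R/c}\le\sqrt\tau$. Define
$$\Phi(\ell)=c\ell(2L+2-\ell),\qquad\Psi(\ell)=\Phi(\ell)+c(2L+1-2\ell).$$
Then $\Psi\ge\Phi\ge0$ on $[0,L+\frac12]$ and $\Psi\ge2R$ on $[L,L+\frac12]$. Expansion gives
$$\begin{aligned}(1-h)\Phi(\ell)+h\Psi(\ell)&=\Phi(\ell+h)-ch(1-h),\\(1-h)\Psi(\ell)+h\Phi(\ell)&=\Psi(\ell-h)-ch(1-h).\end{aligned}\tag{2.5}$$
We show by induction on $m+n$ that, if $m\le n$ and $\ell=t_n-t_m\le L+\frac12$, then
$$\|x_n-x_m\|\le\Phi(\ell)+\beta(\tau-t_m),\qquad\|w_n-x_m\|\le\Psi(\ell)+\beta(\tau-t_m).$$
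The first bound is trivial for $m=n$. For $m<n$, it follows from the two bounds for $(m,n-1)$, convexity of the norm, and the first identity in (2.5).

The second bound is trivial if $m=0$ or $\ell\ge L$, since its right side is then at least $2R$. Otherwise put $h=h_{m-1}$. The induction hypothesis applies to $(m-1,n)$, and the second identity in (2.5) gives
$$\begin{aligned}\|w_n-x_m\|&\le(1-h)\|w_n-x_{m-1}\|+h(\|x_n-x_{m-1}\|+\varepsilon)\\&\le\Psi(\ell)+\beta(\tau-t_m)+h\big(\varepsilon+\beta-c(1-h)\big).\end{aligned}$$
The last term is nonpositive, which completes the induction.

For $m=n=N$ we obtain $\|w_N-x_N\|\le2\sqrt{2Rc}+c$. This is at most $4\sqrt{Rc}$ if $c\le R$. If $c>R$, then $\|w_N-x_N\|\le2R\le4\sqrt{Rc}$ anyway. ∎

Our counterexample uses an elementary renorming.

**Lemma 2.5.** *Let $X$ be a finite-dimensional normed space with unit ball $B$. Let finitely many unit vectors $e_n$ and unit functionals $\phi_n$ satisfy $\phi_n(e_n)=1$ and $|\phi_n(e_l)|<1$ for $l\ne n$. For each $\delta\in(0,1)$ there is a smooth, strictly convex norm, with unit ball between $(1-\delta)B$ and $(1+\delta)B$, in which all $e_n$ and $\phi_n$ still have norm one.*

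*Proof.* Fix a Euclidean structure with unit ball $D$, and let $\nu_n$ be the point of $D$ maximizing $\phi_n$. For small $\eta>0$ put $g_n=e_n-\eta\nu_n$ and $S=(1-\delta)B\cup\{\pm g_l\}_l$. Then $\phi_n(g_n)$ strictly exceeds the maximum of $\phi_n$ on the compact set $S\setminus\{g_n\}$. So for large $\varrho$, the Euclidean ball with centre $g_n-\varrho\nu_n$ and radius $\varrho$ contains $S$.

Let $W$ be the intersection of all closed Euclidean balls of radius $\varrho$ containing $S$. It is symmetric and strictly convex, $\phi_n$ attains its maximum on $W$ at $g_n$, and $W\to\operatorname{conv}S$ as $\varrho\to\infty$. The body $B'=W+\eta D$ is symmetric, smooth and strictly convex. It contains $(1-\delta)B$ and each $e_n$, and $\max_{B'}\phi_n=1$. Taking first $\eta$ small and then $\varrho$ large gives $B'\subset(1+\delta)B$. ∎

## 3. Main results

We begin by measuring how far a damped step can leave $C$. Define
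$$\omega(h)=\begin{cases}-\ln(1-h)-h,&0\le h\le\frac12,\\ \ln2-1+h,&\frac12\le h\le1.\end{cases}$$
Note that $\omega(1)=\ln 2$ and that $\omega(h)\le h^2$ for $h\le\frac12$.

**Theorem 3.1.** *Let $E$ be any Banach space and let $T:C\to E$ be weakly inward and nonexpansive. Then*
$$d\big((1-h)x+hTx,C\big)\le\omega(h)\|x-Tx\|,\qquad x\in C,\ 0\le h\le1.\tag{3.1}$$
*There is an example in $\ell_1^2$, with $x\ne Tx$, in which equality holds for every $h$.*

*Proof.* Put $v=\|x-Tx\|$, and let $s,t>0$ with $s+t=1$. By Lemma 2.1 there are points $u_j\in C$ with $u_0=x$ and $u_{j+1}=tu_j+sTu_{j+1}$. They satisfy
$$s\|Tu_{j+1}-u_{j+1}\|=t\|u_{j+1}-u_j\|\le s\|Tu_j-u_j\|,$$
so $\|u_j-x\|\le jsv/t$. The numbers $d_j=\|u_j-t^jx-(1-t^j)Tx\|$ obey $d_{j+1}\le td_j+s\|u_{j+1}-x\|$. Induction gives
$$d_j\le(js/t-1+t^j)\,v.$$
For $0<h\le\frac12$, choose $t=(1-h)^{1/j}$ and let $j\to\infty$. Since $js/t\to-\ln(1-h)$, this proves (3.1). For $h>\frac12$, the point $(1-h)x+hTx$ lies within $(h-\frac12)v$ of $\frac12(x+Tx)$, so (3.1) follows from the case $h=\frac12$.

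For equality, put $g(a)=-\ln(1-a)-a$ and consider
$$C=\{(a,b):0\le a<1,\ b\ge g(a)\}\subset\ell_1^2,\qquad T(a,b)=(1,a+b).$$
The set is closed and convex, and $T$ is nonexpansive. The vector $T(a,b)-(a,b)=(1-a,a)$ is tangent to the graph of $g$ and has positive first coordinate, so $T$ is weakly inward. At $x=0$ we have $Tx=(1,0)$ and $d((h,0),C)=\min_a(|a-h|+g(a))$. The minimum is attained at $a=\min\{h,\frac12\}$ and equals $\omega(h)$. ∎

**Corollary 3.1.** *Let $E,C,T$ be as in Theorem 3.1 and let $x\in C$. If $PTx$ is a nearest point to $Tx$ in $C$, then $(1-\ln2)\|x-Tx\|\le\|x-PTx\|$. If $Q$ is a sunny nonexpansive retraction of $E$ onto $C$, then $\|x-Tx\|\le9\|x-QTx\|$.*

*Proof.* The first claim follows from (3.1) with $h=1$. For the second, put $p=QTx$, $v=\|x-Tx\|$, $e=\|x-p\|$ and $z=p+\frac13(Tx-p)$. Since $Q$ is sunny, $Qz=p$. Since it is a nonexpansive retraction, $\|z-Qz\|\le2d(z,C)$. Hence
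$$\tfrac13(v-e)\le2d(z,C)\le2\omega(\tfrac13)v+\tfrac43e,$$
and $5/(1-6\omega(\frac13))<9$. ∎

**Remark 3.1.** Corollary 3.1 makes the identity $F(QT)=F(T)$ of [11, Lemma 2.5] quantitative for nonexpansive $T$, and it needs no smoothness.

We turn to the scheme (1.3), and write $\theta_n=\lambda_n/h_n$.

**Theorem 3.2.** *Assume (H). Let $T:C\to E$ be weakly inward and nonexpansive with $F(T)\ne\emptyset$, and let $f\in\Sigma_C$ have constant $k$. Suppose that, for some $K\ge1$,*

*(D1) $\theta_n\to0$;*

*(D2) $|\theta_{n+1}^{-1}-\theta_n^{-1}|\le Kh_n$ for all large $n$;*

*(D3) $h_n^3\le\dfrac{(1-k)^2}{40000\,K}\,\lambda_n$ for all large $n$.*

*Then the sequence (1.3) converges strongly to the solution $q$ of (1.1), and $\|x_n-Tx_n\|=o(\sqrt{\theta_n})$.*

*Proof.* Put $\kappa=1-k$, $\delta=\kappa/(200\sqrt K)$ and
$$b=f(q)-q,\qquad r_n=\|x_n-q\|,\qquad v_n=\|x_n-Tx_n\|,\qquad V_n=v_n/\sqrt{\theta_n}.$$
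All estimates below concern sufficiently large indices. By (D2), $\theta_n/\theta_{n+1}\le1+K\lambda_n$, so (D1) forces $\sum\lambda_n=\infty$. By (D3), $h_n\le\delta\sqrt{\theta_n}\le\frac12$. Theorem 3.1 therefore gives
$$\|Py_n-y_n\|\le h_n^2v_n\le\delta\lambda_nV_n.\tag{3.2}$$

**Step 1:** *There are $\eta_n\to0$ and indices $m(n)<n$ with $m(n)\to\infty$ such that*
$$V_n\le42\sqrt K\,\max\Big\{\eta_n,\max_{m(n)\le j\le n}r_j\Big\}+\frac12\max_{m(n)\le j\le n}V_j.\tag{3.3}$$

Let $m=m(n)$ be the largest index with $\tau:=\sum_{j=m}^{n-1}h_j\ge1/(4K\theta_n)$. For every fixed large $n_0$ we have $K\sum_{j=n_0}^{n-1}h_j\ge\theta_n^{-1}-\theta_{n_0}^{-1}$. Hence $m(n)$ exists for large $n$ and tends to infinity. Maximality gives $\tau\le1/(2K\theta_n)$, and then (D2) gives $\theta_j\le2\theta_n$ for $m\le j\le n$.

Put $\eta_n=8K(1+\|b\|)\sqrt{\theta_n}$, and denote the two maxima in (3.3) by $R$ and $V$. Rewrite (1.3) as $x_{j+1}=(1-h_j)x_j+h_jw_j$, where
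$$w_j=Tx_j+e_j,\qquad e_j=\theta_j(f(x_j)-y_j)+\frac{1-\lambda_j}{h_j}(Py_j-y_j).$$
Since $\|y_j-q\|\le r_j$, for $m\le j\le n$ we have
$$\|e_j-\theta_jb\|\le2\theta_jr_j+h_jv_j\le2\theta_n(2R+\delta V).\tag{3.4}$$
Using $v_j\le2r_j$ in the middle expression, and $R\ge\eta_n$, we also get
$$\|e_j\|\le\big(\tfrac14+4\sqrt{\theta_n}+2\sqrt2\,\delta\big)\sqrt{\theta_n}\,R\le\sqrt{\theta_n}\,R.\tag{3.5}$$
In particular, these $x_j$ and $w_j$ lie within $2R$ of $q$.

Suppose that $m\le i\le j\le n$ and $\sum_{l=i}^{j-1}h_l\le\sqrt\tau+1$. By (D2),
$$|\theta_i-\theta_j|\le4K\theta_n^2(\sqrt\tau+1)\le8K\theta_n^{3/2}.$$
Together with (3.4), this gives $\|w_i-w_j\|\le\|x_i-x_j\|+\theta_n(9R+4\delta V)$. Lemma 2.4, with radius $2R$, now yields
$$\|x_n-w_n\|^2\le64R\,\theta_n(25KR+4\delta V).$$
By (3.5),
$$V_n\le R+40\sqrt KR+16\sqrt{\delta RV}\le41\sqrt KR+128\delta R+\tfrac12V,$$
which implies (3.3).

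**Step 2:** *The sequences $\{r_n\}$ and $\{V_n\}$ are bounded.*

Put $R_n=\max\{1+2\|b\|/\kappa,\,r_0,\dots,r_n\}$ and $U_n=V_n/R_n$. By (3.3),
$$U_n\le42\sqrt K+\tfrac12\max_{m(n)\le j\le n}U_j.$$
If $n$ is large and $U_n=\max_{j\le n}U_j$, this gives $U_n\le84\sqrt K$. So $\{U_n\}$ is bounded, and taking upper limits gives $\limsup U_n\le84\sqrt K$. Thus $\delta V_n\le\kappa R_n/2$ eventually. By (3.2),
$$r_{n+1}\le(1-\kappa\lambda_n)r_n+\lambda_n\|b\|+\delta\lambda_nV_n\le R_n.$$
Hence $R_n$ is eventually constant, which proves the step. In particular, $v_n\to0$.

**Step 3:** *$r_n\to0$ and $V_n\to0$.*

Let $\bar r=\limsup r_n$ and $\bar V=\limsup V_n$. From (3.3), $\bar V\le84\sqrt K\,\bar r$. By (3.2),
$$\|x_{n+1}-q-\lambda_nb\|\le(1-\kappa\lambda_n)r_n+\delta\lambda_nV_n.$$
Inequality (2.1) and the convexity of the square give
$$r_{n+1}^2\le(1-\kappa\lambda_n)r_n^2+\kappa\lambda_n\Big[\Big(\frac{\delta V_n}\kappa\Big)^2+\frac2\kappa\langle b,J(x_{n+1}-q)\rangle\Big].$$
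Lemmas 2.2 and 2.3 yield $\bar r\le\delta\bar V/\kappa\le0.42\,\bar r$. Therefore $\bar r=\bar V=0$. ∎

**Remark 3.2.** (1) At the price of damping, Theorem 3.2 reaches the limit of [11, Theorem 3.3] on every closed convex set. The set need not be a nonexpansive retract or have interior points.

(2) Nearest points are needed only up to a constant factor $\Lambda\ge1$. The same proof works for any $p_n\in C$ with $\|p_n-y_n\|\le\Lambda d(y_n,C)$ in place of $Py_n$, if $h_n^3$ is replaced by $\Lambda^2h_n^3$ in (D3). Steps 1 and 2 use only that $q\in F(T)$. For this version of the scheme, they give boundedness and $\|x_n-Tx_n\|=O(\sqrt{\theta_n})$ in every Banach space.

We now show that the cube in (D3) cannot be improved within the class (H).

**Theorem 3.3.** *Let $\lambda_n\in(0,1)$, let $h_n\in(0,1]$ be nonincreasing, and suppose that*
$$\sup_N\prod_{n<N}(1-\lambda_n)(1+10^{-7}h_n^3)=\infty.\tag{3.6}$$
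*Then there are a space $E$ satisfying (H), a closed convex cone $C\subset E$, a weakly inward nonexpansive $T:C\to E$ with $F(T)=\{0\}$, and $x_0\in C$, such that the sequence (1.3) with $f\equiv0$ is unbounded.*

*Condition (3.6) holds whenever $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\liminf h_n^3/\lambda_n>10^7$.*

The construction uses a rotation through a small angle $\xi$, whose damped step loses about $h\xi^2$ in modulus. This rotation drives a faster one on the surface of a cone, where the damped step overshoots by about $h^2\xi$. In a maximum norm, a nearest point may then push the slow variable outward by the same amount. When $\xi$ is a small multiple of $h$, the net gain has order $h^3$.

*Proof.* The last assertion follows by taking logarithms. For the construction, put $\varepsilon=10^{-7}$ and $\gamma=1/20$. Give $\mathbb C$ and $\mathbb C\times\mathbb R$ their Euclidean norms $|\cdot|$ and real inner products. Write $\hat s=s/|s|$ for $s\neq0$, and let
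$$\mathcal L=\{(s,y)\in\mathbb C\times\mathbb R:y\ge|s|\}.$$

**Step 1:** *A weakly inward contraction in dimension five.*

On the open set $U=\{(\sigma,s)\in\mathbb C^2:|s-\sigma|<|\sigma|/5\}$ define
$$g(\sigma,s)=\min\Big\{|\sigma|-\sigma\cdot\hat s,\ \tfrac14\big(\tfrac15|\sigma|-|s-\sigma|\big)\Big\},$$
and put $g=0$ off $U$. This function is continuous and nonnegative. On $U$, the angle $\vartheta$ between $s$ and $\sigma$ is acute, with $\sin\vartheta<\frac15$. The gradients of the first entry with respect to $\sigma$ and $s$ have norms $|\hat\sigma-\hat s|$ and $|\sigma|\sin\vartheta/|s|$, both at most $\frac14$. Arguing along segments, we obtain
$$|g(\sigma,s)-g(\sigma',s')|\le\tfrac12|\sigma-\sigma'|+\tfrac14|s-s'|.$$

For an integer $m\ge1$, put $\xi=\gamma/m$ and $\sigma_m(a)=|a|\hat a^{\,m}/(4m)$, with $\sigma_m(0)=0$. Polar coordinates show that $\sigma_m$ is $\frac14$-Lipschitz on $\mathbb C$. For $a\in\mathbb C$ and $z=(s,y)\in\mathcal L$, define
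$$T_m(a,z)=\Big((1-\xi^2+i\xi)a,\ \big(\sigma,\,|\sigma|-g(\sigma,s)\big)\Big),\qquad\sigma=\sigma_m(a).$$
This mapping is positively homogeneous. In the norm $\max\{|a|,|z|\}$, its Lipschitz constant is at most $\max\{|1-\xi^2+i\xi|,\frac34\}<1$.

It is also weakly inward on $\mathbb C\times\mathcal L$. At a boundary point $z=(s,|s|)\ne0$, the closure of $I_{\mathcal L}(z)$ is $\{(s',y'):y'\ge s'\cdot\hat s\}$, and $|\sigma|-g(\sigma,s)\ge\sigma\cdot\hat s$. At $z=0$ we have $g=0$, so the second component lies in $\mathcal L$.

**Step 2:** *One damped step.*

Call $(a,z)$ *good* for $m$ if $a\ne0$, $z=(s,|s|)$, and $\rho=s/\sigma_m(a)$ satisfies $|\rho-(1-i\gamma)|\le\gamma/2$. Given a good point and $h\in(0,1]$, put
$$(\bar a,\bar z)=(1-h)(a,z)+hT_m(a,z).$$
Let $z^+$ be the Euclidean projection of $\bar z$ onto $\mathcal L$, and let
$$a^+=(1+\varepsilon h^3)e^{i(h\xi+\eta)}a,\qquad\eta\in\mathbb R.\tag{3.7}$$
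We claim that $(a^+,z^+)$ is good for all sufficiently small $|\eta|$, and that
$$|\bar z-z^+|\ge\frac{h^2\xi}{1200}|a|,\qquad|\bar a-a^+|\le\big(\varepsilon h^3+\tfrac32h\xi^2+|\eta|\big)|a|.\tag{3.8}$$

The second inequality follows from $\bar a=(1-h\xi^2+ih\xi)a$. For the first, note that $|\rho-1|\le0.075$. The first entry in the definition of $g(\sigma,s)$ is then below $0.006|\sigma|$, while the second is above $0.03|\sigma|$. Hence
$$\bar z=(w,w\cdot\hat s),\qquad w=(1-h)s+h\sigma,\qquad w\cdot\hat s>0.$$
Put
$$\Delta=|w|-w\cdot\hat s=\frac{h^2|\sigma|^2(\operatorname{Im}\rho)^2}{|\rho|^2(|w|+w\cdot\hat s)}.$$
Both $|\rho|$ and $|w|/|\sigma|$ lie in $[0.925,1.075]$, and $\gamma/2\le|\operatorname{Im}\rho|\le3\gamma/2$. Therefore
$$\tfrac1{10}\gamma^2h^2|\sigma|\le\Delta\le3\gamma^2h^2|\sigma|.$$
The projection is $z^+=(s^+,|s^+|)$ with $s^+=(|w|-\Delta/2)\hat w$, so $|\bar z-z^+|=\Delta/\sqrt2$. Since $\gamma^2|\sigma|=\xi|a|/80$, this proves (3.8).

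To check goodness, put $c=1-i\gamma(1-h)$ and $\chi=\sigma/\sigma_m(a^+)$. Then $|c|\le\frac32$ and $|\chi|\le1$. For small $|\eta|$ we have
$$\begin{aligned}|s^+/\sigma-c|&\le(1-h)\gamma/2+\tfrac32\gamma^2h,\\|\chi-(1-i\gamma h)|&\le\varepsilon h^3+\tfrac12\gamma^2h^2+m|\eta|\le\gamma^2h,\\|c(1-i\gamma h)-(1-i\gamma)|&\le\gamma^2h.\end{aligned}$$
Consequently,
$$|\chi s^+/\sigma-(1-i\gamma)|\le(1-h)\gamma/2+4\gamma^2h\le\gamma/2,$$
which proves the claim.

**Step 3:** *An expanding sequence of length $N$.*

Put $m_j=\lceil200/h_j\rceil$ and $\xi_j=\gamma/m_j$. The $\xi_j$ are nonincreasing, and $h_j/4020\le\xi_j\le h_j/4000$. So for $j\ge n$,
$$\varepsilon h_n^3+\tfrac32h_n\xi_j^2\le\big(4020\,\varepsilon+\tfrac3{8000}\big)h_n^2\xi_n<\frac{h_n^2\xi_n}{1200}.\tag{3.9}$$
Let $X_N$ be the product of $N$ copies of the space in Step 1, with the maximum norm. Let $C_N=(\mathbb C\times\mathcal L)^N$, and let $S_N$ act as $T_{m_j}$ on block $j$, for $0\le j<N$. Then $S_N$ is a weakly inward contraction. Put $\pi_n=\prod_{l<n}(1+\varepsilon h_l^3)$.

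We construct points $u_n=(a_n^j,z_n^j)_j\in C_N$, $0\le n\le N$, with every $a_n^j\ne0$, such that each block $j\ge n-1$ is good and has $|a_n^j|=\pi_n$. Start with good blocks having $a_0^j=1$, so that $\|u_0\|=1$. Given $u_n$, write
$$\bar u_n=(1-h_n)u_n+h_nS_Nu_n=(\bar a_n^j,\bar z_n^j)_j.$$
In every block, let $z_{n+1}^j$ be the Euclidean projection of $\bar z_n^j$ onto $\mathcal L$. Put
$$\nu_n^j=\bar z_n^j-z_{n+1}^j,\qquad d_n=\max_j|\nu_n^j|.$$
Applying (3.8) to block $n$ gives $d_n\ge h_n^2\xi_n\pi_n/1200$. For $j\ge n$, define $a_{n+1}^j$ by (3.7). For $j<n$, put $a_{n+1}^j=e^{i\eta}\bar a_n^j$. The small angle $\eta$ may depend on $j$ and $n$. By Step 2 and (3.9), the required properties persist and $|\bar a_n^j-a_{n+1}^j|<d_n$ for all $j$. Thus
$$\|\bar u_n-u_{n+1}\|=d_n,\qquad\|u_N\|\ge\pi_N.$$

We use the freedom in $\eta$ once more. Let
$$w_n^j=(1-h_n)s_n^j+h_n\sigma_{m_j}(a_n^j)$$
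be the complex component of $\bar z_n^j$, where $s_n^j$ is that of $z_n^j$. We have $w_0^j\ne0$. As $\eta$ varies, $s_{n+1}^j$ stays fixed, so $w_{n+1}^j$ traces an arc of a circle. A line meets that circle at most twice. We can therefore arrange that, for each $j$, the vectors $w_0^j,\dots,w_{N-1}^j$ are pairwise linearly independent over $\mathbb R$.

**Step 4:** *Making $u_{n+1}$ the unique nearest point to $\bar u_n$.*

For $n<N$, choose $j=j(n)$ with $|\nu_n^j|=d_n$. Define
$$e_n=\frac{\bar u_n-u_{n+1}}{d_n},\qquad\phi_n(u)=\frac{z^j\cdot\nu_n^j}{d_n},$$
where $z^j$ is the $z$-part of block $j$ of $u$. Then $\|e_n\|=\|\phi_n\|=\phi_n(e_n)=1$. The characterization of the Euclidean projection gives $\phi_n(u-u_{n+1})\le0$ for all $u\in C_N$.

Whenever $\nu_l^j\ne0$, its complex component is a positive multiple of $w_l^j$. So for $l\ne n$, the vector $\nu_l^j$ is either zero or not parallel to $\nu_n^j$. Hence $|\phi_n(e_l)|<1$.

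Apply Lemma 2.5 with $\delta\le\frac13$ so small that $S_N$ remains a contraction in the new norm $\|\cdot\|_N$. For $u\in C_N$,
$$\|\bar u_n-u\|_N\ge\phi_n(\bar u_n-u)\ge d_n=\|\bar u_n-u_{n+1}\|_N.$$
By strict convexity, $u_{n+1}$ is the unique nearest point to $\bar u_n$ in $C_N$. Also $\|u_N\|_N\ge\frac12\pi_N\|u_0\|_N$.

Both $S_N$ and the projection onto the cone $C_N$ are positively homogeneous. So for $n\le N$, the $n$th iterate of (1.3) with $f\equiv0$ and initial point $u_0$ is $\prod_{l<n}(1-\lambda_l)\,u_n$.

**Step 5:** *The direct sum.*

By (3.6), choose $N_1,N_2,\dots$ with $\pi_{N_r}\prod_{l<N_r}(1-\lambda_l)\ge4^r$. Let $E$ be the $\ell_2$-sum of the renormed spaces $X_{N_r}$. It is reflexive and strictly convex. Its duality mapping acts componentwise, and each component is uniformly continuous on bounded sets. Thus $x\mapsto\langle y,Jx\rangle$ is uniformly continuous on bounded sets for finitely supported $y$, and by density for all $y$. Hence (H) holds.

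Let $C=E\cap\prod_rC_{N_r}$ and $T=(S_{N_r})_r$. Then $T$ is nonexpansive and $F(T)=\{0\}$. Weak inwardness follows from (2.2) by dominated convergence. The projection $P$ acts componentwise.

Let the $r$th component of $x_0$ be the initial point constructed for $N_r$, rescaled to norm $2^{-r}$. Step 4 gives $\|x_{N_r}\|\ge2^{r-1}$, so $\{x_n\}$ is unbounded. ∎

**Corollary 3.2.** *Let $\lambda_n=\alpha(n+1)^{-a}$ and $h_n=\beta(n+1)^{-b}$, where $0\le b<a\le1$, $0<\alpha<1$ and $0<\beta\le1$.*

*(i) If $a<3b$, then (1.3) converges strongly to $q$ for all $E,C,T,f$ as in Theorem 3.2.*

*(ii) If $a>3b$, then (1.3) is unbounded for some such data.*

*(iii) If $a=3b$, convergence holds when $\beta^3\le\alpha^2(1-k)^2/40000$, and an unbounded example exists when $\beta^3>10^7\alpha$.*

*Proof.* Since $\theta_n^{-1}=(\beta/\alpha)(n+1)^{a-b}$, conditions (D1) and (D2) hold with $K=1/\alpha$. Apply Theorems 3.2 and 3.3. ∎

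**Remark 3.3.** (1) The undamped scheme fails already in $\ell_p^2$ for $1<p<\infty$, $p\ne2$, where it can select the wrong fixed point. Put $e=(1,2)$ and $w=(2^{p-1},-1)$, so that $\langle w,Je\rangle=0\ne\langle e,Jw\rangle$. The quantity $\|e+tw\|-\|e\|$ lies between two positive multiples of $\min\{t^2,|t|\}$. Hence $T(se+tw)=se-\beta tw$ is nonexpansive for small $\beta>0$. It fixes the boundary of $C=\{se+tw:t\ge0\}$, so it is weakly inward.

We have $P(-w)=ce$ with $c\ne0$, and $PT(se+tw)=(s+\beta ct)e$ on $C$. Take $f\equiv w$ and $h_n\equiv1$, and write $x_n=s_ne+t_nw$. The numbers $s_n'=s_n+\beta ct_n$ satisfy $s_{n+1}'=(1-\lambda_n)s_n'+\lambda_n\beta c$, and $t_{n+1}=\lambda_n$. If $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then $x_n\to\beta ce\ne0$. The solution of (1.1) is $0$.

(2) Theorem 3.2 applies to every $L^p$ with $1<p<\infty$. We do not claim that the cube is optimal in a fixed $L^p$, or in uniformly convex spaces. For $p=2$ the projection is nonexpansive (see [5]), and no damping is needed.

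## References

[1] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Lecture Notes in Pure and Appl. Math. 178, Dekker, 1996, 51–81.

[2] M. Bravo, R. Cominetti and M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, Math. Program. 175 (2019), 241–262.

[3] R. E. Bruck, *A characterization of Hilbert space*, Proc. Amer. Math. Soc. 43 (1974), 173–175.

[4] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. 48 (1974), 114–126.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[6] J. Caristi, *Fixed point theorems for mappings satisfying inwardness conditions*, Trans. Amer. Math. Soc. 215 (1976), 241–251.

[7] C. E. Chidume and H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc. 132 (2004), 831–840.

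[8] V. Colao and G. Marino, *Krasnoselskii–Mann method for non-self mappings*, Fixed Point Theory Appl. 2015, Article 39.

[9] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. 199 (2014), 757–772.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[11] J. S. Jung, *Convergence of viscosity approximations to fixed points of nonexpansive nonself-mappings in Banach spaces*, East Asian Math. J. 24 (2008), 81–95.

[12] R. H. Martin, *Differential equations on closed subsets of a Banach space*, Trans. Amer. Math. Soc. 179 (1973), 399–414.

[13] S. Matsushita and W. Takahashi, *Strong convergence theorems for nonexpansive nonself-mappings without boundary conditions*, Nonlinear Anal. 68 (2008), 412–419.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000), 46–55.

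[15] C. H. Morales and J. S. Jung, *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proc. Amer. Math. Soc. 128 (2000), 3411–3419.

[16] Y. Song and R. Chen, *Viscosity approximation methods for nonexpansive nonself-mappings*, J. Math. Anal. Appl. 321 (2006), 316–326.

[17] H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. 298 (2004), 279–291.

[18] H. K. Xu and X. M. Yin, *Strong convergence theorems for nonexpansive nonself-mappings*, Nonlinear Anal. 24 (1995), 223–228.
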